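\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Perm}{\mathrm{P}}

\begin{document}
\title{Permutation in Parallel Compressed Sensing: How to Prove the Zigzag-Scan Bound by Expanding One Product}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Parallel compressed sensing measures every column of a 2D signal with one sensing matrix, so its cost is set by the column with the most large entries. Fang, Vorobyov, Jiang, and Taheri gave an explicit lower bound on the probability that a zigzag-scan-based permutation reduces this worst column count for signals following a layer model. Their proof computes the distribution of each column count and then reassembles the results. Here the same bound is proved in three short paragraphs, without computing any of these distributions. When the product in the bound is multiplied out, every support on which the permutation fails has a term of its own, and that term is at least the probability of the support. The argument removes one hypothesis of the original statement, covers both versions of the layer model that occur in the original paper, and permits a sharper threshold.
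\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, layer model, parallel processing, permutation, zigzag scan.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}
In compressed sensing (CS), a sparse vector $\bx$ is observed through a short vector of measurements $\mathbf y=\bA\bx$ \cite{Donoho,CandesTao}. A standard decoder solves
\begin{equation}
\label{eq:l1}
\min_{\mathbf z}\|\mathbf z\|_1\quad\text{s.t.}\quad \bA\mathbf z=\mathbf y .
\end{equation}
It succeeds when the sensing matrix $\bA$ has the restricted isometry property (RIP) of an order that matches the sparsity of $\bx$.

Images and other multidimensional signals are often too large to be measured by one unstructured matrix. Block CS \cite{Gan} and Kronecker CS \cite{Duarte} build the measurement operator from smaller pieces. In the parallel CS scheme of Fang, Vorobyov, Jiang, and Taheri \cite{FVJT}, the columns of a 2D signal are measured by a common matrix and decoded separately. The densest column determines the RIP order, and a permutation of the entries is called acceptable if it lowers that order. The main theorem of \cite{FVJT}, its Proposition~1, bounds from below the probability that a zigzag-scan-based permutation is acceptable under a layer model.

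The scheme is also the subject of the thesis \cite{Thesis}, and an implementation with a linear sampling device is given in \cite{FVJ}. Random permutations are studied in \cite{Zhang1} and \cite{Zhang2}, with a view to encryption. These two papers analyze a different source of randomness and do not reprove the layer-model bound. The only proof of that bound known to us is the one in the appendix of \cite{FVJT}.\footnote{All numbering and comparisons refer to the arXiv version of \cite{FVJT}. We have not compared it with the journal version or with the full text of \cite{Thesis}.}

In this paper, the bound is proved by comparing each possible support of the whole matrix with the smallest possible support. The ingredients are elementary and have precedents. The count of how many nonzero entries the scan can send to one column is taken from \cite{FVJT} and is reproved here. Expressing Bernoulli probabilities through odds is standard \cite{ChenLiu}, and \cite{FVJT} does so within each column. Bounding the probability of a configuration by comparison with a modified one, and then summing, is familiar from Peierls' argument \cite{Peierls}. Our observation is that one such comparison, made for the entire matrix, replaces the column-by-column calculation.

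The contribution is thus a simpler proof of the full bound. It has three by-products. First, the hypothesis $r_2\ge 2r_1-3r_0-1$ of \cite{FVJT} is not needed. Second, the bound is established for both of the exponents that \cite{FVJT} uses in the layer model. Third, the threshold in the bound may be lowered according to the width of the signal.

Section~\ref{sec:pcs} recalls why the densest column matters. Section~\ref{sec:perm} states the result and compares the two proofs. Section~\ref{sec:ex} treats an image example, and Section~\ref{sec:concl} concludes. The complete proof is in the Appendix, which relies only on the definitions in Section~\ref{sec:perm}.

\section{Parallel CS}
\label{sec:pcs}
For $\bX\in\mathbb R^{M\times N}$, the best $s$-term approximation $\bX^s$ retains $s$ entries of largest magnitude and sets the others to zero. The same notation is used for vectors. The sparsity vector of $\bX^s$ is $\bs=[s_1,\dots,s_N]$, where $s_j$ counts the nonzero entries in column $j$, and $\|\bs\|_\infty=\max_j s_j$. Norms of matrices are taken entrywise. The two lemmas below are known and serve only as motivation.

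\subsection{Recovery of 1D Signals}
\begin{definition}[\cite{CandesTao}]
The restricted isometry constant $\delta_t$ of $\bA$ is the least $\delta$ such that $\big|\|\bA\mathbf z\|_2^2-\|\mathbf z\|_2^2\big|\le\delta\|\mathbf z\|_2^2$ whenever $\mathbf z$ has at most $t$ nonzero entries.
\end{definition}

Following \cite{FVJT}, we use the phrase ``RIP of order $t$'' for the condition $\delta_{2t}<\sqrt2-1$.

\begin{lemma}[\cite{Candes}]
\label{lem:1d}
If $\bA$ has the RIP of order $t\ge1$, then for every $\bx$, a solution $\hat\bx$ of \eqref{eq:l1} with $\mathbf y=\bA\bx$ satisfies
\[
\|\hat\bx-\bx\|_1\le G\|\bx-\bx^t\|_1,\qquad
\|\hat\bx-\bx\|_2\le Gt^{-1/2}\|\bx-\bx^t\|_1,
\]
where $G$ depends only on $\delta_{2t}$.
\end{lemma}

\subsection{Recovery of 2D Signals}
\begin{lemma}[{cf.\ \cite[Lemmas 2 and 3]{FVJT}}]
\label{lem:2d}
If $\bA$ has the RIP of order $t=\|\bs\|_\infty\ge1$, then the matrix $\hat\bX$ obtained by solving \eqref{eq:l1} for each column of $\bA\bX$ satisfies
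\[
\|\hat\bX-\bX\|_1\le G\|\bX-\bX^s\|_1,\qquad
\|\hat\bX-\bX\|_2\le Gt^{-1/2}\|\bX-\bX^s\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
Each column of $\bX^s$ has at most $t$ nonzero entries. Its $\ell_1$ distance from the corresponding column of $\bX$ is therefore at least the best $t$-term error of that column. Apply Lemma~\ref{lem:1d} to each column and add, using the triangle inequality.
\end{IEEEproof}

\section{Permutation}
\label{sec:perm}
Let $\Perm$ permute the entries of $M\times N$ matrices. With ties broken consistently, the best $s$-term approximation of $\Perm(\bX)$ is $\Perm(\bX^s)$. Its sparsity vector is denoted by $\bs^\dag$.

\begin{definition}[\cite{FVJT}]
$\Perm$ is \emph{acceptable} for $\bX$ if $\|\bs^\dag\|_\infty<\|\bs\|_\infty$.
\end{definition}

Permuting does not change $\|\bX-\bX^s\|_1$. After an acceptable permutation, Lemma~\ref{lem:2d} thus controls the reconstruction error by this same quantity under an RIP of lower order.

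\subsection{Zigzag-scan-based Permutation and the Layer Model}
\begin{definition}[\cite{FVJT}]
\emph{Layer} $m$ of a matrix consists of the positions $(i,j)$ with $i+j-1=m$. The \emph{zigzag-scan-based permutation} lists layers $1,2,\dots$ in turn, traversing them in alternating directions, and writes the list row by row into an $M\times N$ matrix.
\end{definition}

\begin{definition}[\cite{FVJT}]
\label{def:model}
Let $0\le r_0<r_1<r_2$ be integers, let $\alpha>0$, and fix $\varepsilon\in\{0,1\}$. In the \emph{$(r_0,r_1,r_2,\alpha)$-layer model}, the entries of $\bX^s$ are nonzero independently, those of layer $m$ with probability
\[
p_m=\begin{cases}
1, & r_0<m\le r_1,\\
e^{-\alpha(m-r_0-\varepsilon)}, & r_1<m\le r_2,\\
0, & \text{otherwise.}
\end{cases}
\]
\end{definition}

Here the number $s$ is random, as it is when entries are retained by thresholding. Definition~\ref{def:model} makes two points of \cite{FVJT} explicit. That paper takes $\varepsilon=0$ in its Definition~5 and $\varepsilon=1$ in its proof, so we allow both. It also uses independence in its proof without listing it in the definition. Subsection~\ref{ssec:disc} shows that the marginal probabilities alone would not suffice.

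\begin{proposition}
\label{prop:main}
Let $\bX\in\mathbb R^{M\times N}$ follow the $(r_0,r_1,r_2,\alpha)$-layer model with $r_2\le\min\{M,N\}$, and let $l$ be any integer with
\begin{equation}
\label{eq:l}
Nl\ \ge\ (r_2-r_0)(r_0+r_2+1)/2 .
\end{equation}
Then the zigzag-scan-based permutation $\Perm$ satisfies
\begin{equation}
\label{eq:main}
\Pr\{\Perm\text{ is acceptable}\}\ \ge\ 1-\bigg[\prod_{m=r_1+1}^{r_2}(1-p_m)^m\bigg]\prod_{j=1}^{r_2}B_j ,
\end{equation}
where
\begin{equation}
\label{eq:B}
B_j=1+\sum_{k=k_j+1}^{\min\{l,\,r_2-r_0,\,r_2-j+1\}}\
\sum_{\substack{T\subseteq\mathcal A_j\\ |T|=k-k_j}}\ \prod_{a\in T}w_a,
\qquad
w_a=\frac1{e^{\alpha(a-1-r_0)}-1},
\end{equation}
$\mathcal A_j=\{\max\{r_1+1,j\},\dots,r_2\}$, and $k_j$ is the number of integers $m\ge j$ with $r_0<m\le r_1$.
\end{proposition}
\begin{IEEEproof}
The argument is given in full in the Appendix.
\end{IEEEproof}

Explicitly, $k_j$ equals $r_1-r_0$ for $j\le r_0$, equals $r_1-j+1$ for $r_0<j\le r_1$, and equals $0$ for $j>r_1$. Since $r_2-r_0\le N$, the choice
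\[
l=\lceil (r_0+r_2+1)/2\rceil
\]
always satisfies \eqref{eq:l}. With this choice, \eqref{eq:main} is term for term inequality (10) of \cite[Proposition~1]{FVJT}. It is stated there under the additional hypothesis $r_2\ge2r_1-3r_0-1$.

\subsection{Discussion about the Proof}
\label{ssec:disc}
Both proofs use the fact that $\|\bs^\dag\|_\infty\le l$. They differ in how they treat $\Pr\{\|\bs\|_\infty\le l\}$, which occupies most of the appendix of \cite{FVJT}. There this probability is evaluated exactly, in four stages:
\begin{enumerate}
\item it is factored over the columns, and each factor is split according to the value of $s_j$;
\item $\Pr\{s_j=k\}$ is computed separately in three ranges of $k$;
\item the three cases are merged using $l\ge k_j$, which is what the additional hypothesis guarantees;
\item a double product over columns and layers is extracted, split, and reordered to obtain the bracket in \eqref{eq:main}.
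\end{enumerate}

The present proof has none of these stages. The bracket is its starting point, because it is the probability that layers $r_1+1,\dots,r_2$ are empty. Each $B_j$ is used only as a list of terms and is never identified with a column probability. Since only an upper bound is sought, surplus terms do no harm. In particular, the leading $1$ of $B_j$ is surplus when $l<k_j$, so that case need not be excluded. Likewise, $w_a$ only has to dominate the odds $p_a/(1-p_a)$, so both values of $\varepsilon$ are handled together.

The proof also applies to some laws with dependent columns, for which stage~1 is unavailable. It suffices that adding an entry of layer $a\in\{r_1+1,\dots,r_2\}$ to any support multiplies the probability of that support by at most $w_a$. The bracket in \eqref{eq:main} is then replaced by the probability that these layers are empty.

Some assumption on the joint law is necessary. Take $M=N=r_2=5$, $r_0=0$, $r_1=1$, and $l=3$. Draw one uniform variable $U\in(0,1)$, and make all of layer $m$ nonzero if $U\le p_m$ and zero otherwise. The marginals are those of Definition~\ref{def:model}. With probability $1-p_2\ge1-e^{-\alpha}$, the support is a single entry, and then no permutation is acceptable. As $\alpha\to0$, however, the bracket in \eqref{eq:main} is $O(\alpha^{14})$, while $B_1,\dots,B_5$ have degrees $2,3,3,2,1$ in the quantities $w_a=O(1/\alpha)$. Inequality \eqref{eq:main} would bound the failure probability by $O(\alpha^3)$, which is false.

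\section{Example of the Bound for an Image Model}
\label{sec:ex}
The probability in Proposition~\ref{prop:main} is described as large in \cite{FVJT}, with plots as support. Its size depends on the parameters. For instance, if $r_0=0$, $r_1=1$, and $\alpha\to\infty$, the support is a single entry with probability tending to one, so the probability of acceptability tends to zero. The size of the lower bound also depends on $l$. The least $l$ allowed by \eqref{eq:l} appears in the proof in \cite{FVJT}, where it is called $u$, but it is enlarged before the bound is derived.

Consider the parameters $(r_0,r_1,r_2,\alpha)=(0,3,32,0.15)$, which are fitted in \cite{FVJT} to the discrete cosine transform of the $512\times512$ image Boat. The original threshold is $l=17$. For either value of $\varepsilon$,
\[
\sum_{m=4}^{32}p_m<\frac{e^{-0.45}}{1-e^{-0.15}}<4.6 .
\]
By the union bound, a given column has $d$ or more nonzero entries in layers $4,\dots,32$ with probability at most $4.6^d/d!$. Also $(k_1,k_2,k_3)=(3,2,1)$, and the other $k_j$ vanish. By \eqref{eq:tail} in the Appendix, the right-hand side of \eqref{eq:main} with $l=17$ is therefore at most
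\[
\Pr\{\|\bs\|_\infty\ge18\}\le
\frac{4.6^{15}}{15!}+\frac{4.6^{16}}{16!}+\frac{4.6^{17}}{17!}+29\cdot\frac{4.6^{18}}{18!}<0.02 .
\]
On the other hand, the first $32$ layers have only $528$ entries, so $l=2$ satisfies \eqref{eq:l}. The first paragraph of the Appendix then gives $\|\bs^\dag\|_\infty\le2<3\le s_1$. For this model the permutation is acceptable with probability one. This confirms the conclusion drawn for Boat in \cite{FVJT}, which the bound with $l=17$ does not yield.

\section{Conclusion and Discussion}
\label{sec:concl}
The zigzag-scan bound of \cite{FVJT} has been proved by matching supports with the terms of one product, and one of its hypotheses has been removed. The order of the entries inside a layer plays no role, so the result holds for every scan that lists the layers in turn. The exponential form of $p_m$ is also inessential. For arbitrary $p_{r_1+1},\dots,p_{r_2}\in[0,1)$, the same proof gives \eqref{eq:main} with any weights $w_a\ge p_a/(1-p_a)$.

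\section{Appendix: Proof of Proposition \ref{prop:main}}
\begin{IEEEproof}
Since $r_2\le\min\{M,N\}$, each layer $m\le r_2$ has $m$ entries, one in each of the columns $1,\dots,m$. The support of $\bX^s$ lies in layers $r_0+1,\dots,r_2$, which by \eqref{eq:l} fill $(r_0+1)+\dots+r_2\le Nl$ consecutive places in the scan. These places are dealt cyclically to the $N$ columns, so $\|\bs^\dag\|_\infty\le l$. Thus $\Perm$ is acceptable unless $\|\bs\|_\infty\le l$, and it suffices to show that
\begin{equation}
\label{eq:tail}
\Pr\{\|\bs\|_\infty\le l\}\le Q\,B_1\cdots B_{r_2},
\qquad\text{where } Q=\prod_{m=r_1+1}^{r_2}(1-p_m)^m .
\end{equation}

Encode a support by $(T_1,\dots,T_{r_2})$, where $T_j\subseteq\mathcal A_j$ is the set of layers beyond $r_1$ in which column $j$ is nonzero. Then $s_j=k_j+|T_j|$. The support with every $T_j$ empty has probability $Q$. By independence, adding an entry of layer $a$ multiplies the probability by $p_a/(1-p_a)$, which is at most $w_a$ because $p_a\le e^{-\alpha(a-1-r_0)}<1$. Hence the support $(T_1,\dots,T_{r_2})$ has probability at most
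\begin{equation}
\label{eq:term}
Q\prod_{j=1}^{r_2}\ \prod_{a\in T_j}w_a .
\end{equation}

The nonzero entries of column $j\le r_2$ lie in distinct layers from $\max\{r_0+1,j\}$ to $r_2$. So if $\|\bs\|_\infty\le l$, then $k_j+|T_j|\le\min\{l,\,r_2-r_0,\,r_2-j+1\}$ for every such $j$. This says that $T_j$ indexes a term of $B_j$ in \eqref{eq:B}, with the empty set indexing the term $1$. Therefore \eqref{eq:term} is a term in the expansion of $Q\,B_1\cdots B_{r_2}$. Distinct supports index distinct terms, and all terms are nonnegative, so summing over the supports with $\|\bs\|_\infty\le l$ gives \eqref{eq:tail}.
\end{IEEEproof}

\end{document}
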